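# A computational threshold for using within-subject correlation in quantile varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadratic inference functions (QIF) improve marginal quantile regression by using within-subject correlation, at the price of a discontinuous objective. We ask whether any efficient algorithm can deliver this improvement. We consider $n$ subjects with $m$ measurements each, fixed designs, and a fixed number $p\ge2$ of $r$-smooth coefficient functions. The errors are independent given a latent subject variable and have $\beta$-Hölder densities, $0<\beta\le1$. The QIF has nonrandom weights and controlled spline bias, and it identifies the coefficients with strength $\eta\to0$. Under polynomial growth restrictions on $m$, its minimizer attains the minimax squared $L_2$ rate $(nm\eta^2)^{-2r/(2r+1)}$. If $\eta$ exceeds a constant multiple of $(\log n/n)^{\beta r/(2r+1)}$, a polynomial-time estimator attains it too. If $\eta$ is polynomially smaller, then, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time estimator improves on the working independence rate $n^{-2r/(2r+1)}$ by a power of $n$ uniformly over designs. This holds even when the errors have a known exchangeable Gaussian copula and a known common density at the quantile. The gap requires growing cluster sizes and does not arise in mean regression.

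**Keywords** Computational lower bound · Longitudinal data · Quadratic inference function · Quantile regression · Varying coefficient model

## 1 Introduction

Varying coefficient models (Hastie and Tibshirani 1993) let the effect of each covariate on a longitudinal response change smoothly over time. Their marginal quantile version is

$$y_{ij}=X_{ij}^T\alpha(t_{ij})+\epsilon_{ij},\qquad P(\epsilon_{ij}<0)=\tau,\qquad i=1,\dots,n,\quad j=1,\dots,m,\tag{1}$$

where $X_{ij}\in\mathbb R^p$, $t_{ij}\in[0,1]$, and $\alpha$ is a vector of unknown functions of smoothness $r$. Errors are independent between subjects and dependent within them.

In mean regression, this dependence is exploited by generalized estimating equations (Liang and Zeger 1986) or by quadratic inference functions (QIF; Qu et al. 2000; Qu and Li 2006). With the identity link and fixed weights, both are least squares problems. For quantiles, ignoring the dependence gives a linear program and the squared $L_2$ rate $n^{-2r/(2r+1)}$ (Kim 2007; Wang et al. 2009). Using it gives discontinuous estimating equations (Jung 1996), which are usually smoothed (Fu and Wang 2012; Leng and Zhang 2014).

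Zhao et al. (2018) developed the spline QIF for model (1). Having no satisfactory algorithm for its minimizer, they used it as an infeasible benchmark for a smoothed estimator. Their theory assumes known densities and bounded cluster sizes, and both estimators then have the working independence rate. This leaves open whether a feasible method can keep up with the benchmark when correlation is valuable enough to change the rate.

The closest computational work concerns instrumental variable quantile regression. Chen and Lee (2018) minimized its moment criterion by mixed integer programming. Zhu (2018) proved that this minimization is NP-hard on arbitrary data, and also that a Newton-type iteration from a good starting point is statistically efficient under strong identification. Hardness of optimization therefore does not settle the statistical question, especially in model (1), where working independence supplies a consistent starting point. Lower bounds for estimation itself are known in other problems, including sparse regression with worst-case designs (Zhang et al. 2014) and, for restricted classes of algorithms, contaminated regression (Diakonikolas et al. 2026).

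We locate the boundary for model (1). Let $\eta$ be the strength with which the QIF moments identify $\alpha$, so that $nm\eta^2$ is an effective sample size. Suppose that $p\ge2$, the error densities are $\beta$-Hölder, $m\asymp n^a$ and $\eta\asymp n^{-b}$, with $0<b<a/2<b+r$. Over the class of fixed designs and distributions in Sect. 2.2, the minimax squared error has exponent $(1+a-2b)2r/(2r+1)$, and the QIF minimizer attains it. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the best exponent in polynomial time is

$$\begin{cases}(1+a-2b)\,\dfrac{2r}{2r+1},& b<\dfrac{\beta r}{2r+1},\\[2mm] \dfrac{2r}{2r+1},& b>\dfrac{\beta r}{2r+1}.\end{cases}\tag{2}$$

On one side of the threshold, the whole gain in the exponent can be computed. On the other side, none of it can.

The main difficulty in the lower bound is that the responses already carry noisy information about the answer. A reduction must generate these responses without knowing that answer. We place many small satisfiability problems along the time axis, each of which alone leaks almost nothing.

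Section 2 gives the statistical theory and the feasible estimator. Section 3 gives the computational lower bound, and Sect. 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Estimation based on QIF

We treat the design as fixed and put $N=nm$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_2$ the $L_2[0,1]$ norm. Let $\alpha_\gamma$ be the $\mathbb R^p$-valued spline of order $s\ge r+1$ on $K$ equal knot intervals, with B-spline coefficients $\gamma\in\mathbb R^J$, $J=p(K+s-1)$. Define the $N\times J$ matrix $U$ and the $N$-vector $\psi(\gamma)$ by

$$U_{ij}^T\gamma=X_{ij}^T\alpha_\gamma(t_{ij}),\qquad \psi_{ij}(\gamma)=\tau-I(y_{ij}<U_{ij}^T\gamma).$$

Given basis matrices $M_{1i},\dots,M_{vi}$ and diagonal working weights $\Gamma_i$, let $Z$ have row blocks $(M_{1i}\Gamma_iU_i,\dots,M_{vi}\Gamma_iU_i)$. The QIF standardizes $Z^T\psi(\gamma)$ by its empirical covariance. We use the population covariance instead. This gives the weight matrix $Z(Z^TVZ)^+Z^T$, where $V$ is the covariance matrix of the indicators $I(\epsilon_{ij}<0)$. More generally, for a given nonrandom positive semidefinite matrix $W$, we define

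$$Q(\gamma)=\psi(\gamma)^TW\psi(\gamma),\qquad \hat\gamma\in\operatorname*{argmin}_{\gamma\in\Theta}Q(\gamma),\qquad\hat\alpha=\alpha_{\hat\gamma},$$

where $\Theta=\{\gamma:\max_{ij}|U_{ij}^T\gamma|\le L\}$ for a constant $L$.

The main example is the compound symmetry basis $\{I,\mathbf 1\mathbf 1^T\}$ with $\Gamma_i=I$. Let $\Pi$ be the projection that averages within subjects. Let $P_w$ and $P_b$ be the projections onto the column spaces of $(I-\Pi)U$ and $\Pi U$. If the indicators have a fixed exchangeable correlation in $(0,1)$, then $V=\lambda_w(I-\Pi)+\lambda_b\Pi$ with $\lambda_w\asymp1$ and $\lambda_b\asymp m$. The QIF weight is then $P_w/\lambda_w+P_b/\lambda_b$, which lies between constant multiples of

$$W=P_w+m^{-1}P_b.\tag{3}$$

This matrix involves no unknown parameter.

### 2.2 Theoretical properties

Fix $p$, $s$, $r>0$, $\tau\in(0,1)$, $\beta\in[0,1]$ and $L$. Put

$$\delta_n=n^{-r/(2r+1)},\qquad\bar\delta_n=(\log n/n)^{r/(2r+1)}.$$

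Let $K_0$ and $K_1$ be the largest powers of two not exceeding $\delta_n^{-1/r}$ and $\bar\delta_n^{-1/r}$. Throughout, $m$, $\eta$ and $K$ are sequences indexed by $n$, with $m$ even and $K$ a power of two, such that

$$\log m=O(\log n),\quad m^{-1/2}\le\eta\le1,\quad (N\eta^2)^{1/(2r+1)}\le K\le\min\Big\{2N\eta^2\delta_n^2,\frac{n}{\log^2n}\Big\}.\tag{4}$$

We impose the following conditions.

- **(C1)** Each component of $\alpha$ has Hölder norm of order $r$ at most $L$.
- **(C2)** The covariates satisfy $\|X_{ij}\|\le L$. Every interval of length $1/K_0$ contains at most $LN/K_0$ of the times. For every knot interval $I$ and every $\mathbb R^p$-valued polynomial $u$ of degree less than $s$,
$$N^{-1}\sum_{t_{ij}\in I}\{X_{ij}^Tu(t_{ij})\}^2\ge L^{-1}\int_I\|u\|^2.$$
- **(C3)** There are latent variables $A_i$ such that the pairs $(A_i,y_i)$ are independent. Given $A_i$, the responses $y_{i1},\dots,y_{im}$ are independent, with densities $f$ satisfying $f\le L$ and $|f(y)-f(y')|\le L|y-y'|^\beta$. The marginal density of $\epsilon_{ij}$ is at least $1/L$ on $[-1,1]$.
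- **(C4)** The matrix $W$ has norm at most $1$, rank at most $LK$, and diagonal entries at most $LK/N$. Some $\gamma_0\in\Theta$ satisfies $\sup_t\|\alpha_{\gamma_0}(t)-\alpha(t)\|\le LK^{-r}$ and $EQ(\gamma_0)\le LK$.
- **(C5)** Let $\pi_{ij}(\gamma)=P(y_{ij}<U_{ij}^T\gamma\mid A_i)$. With probability at least $1-1/n$,
$$\|W^{1/2}\{\pi(\gamma)-\pi(\gamma_0)\}\|\ge\eta\|U(\gamma-\gamma_0)\|\quad\text{for all }\gamma\in\Theta.$$

Conditions (C1) and (C2) are fixed-design forms of the usual assumptions. In (C3), $A_i$ may be a random intercept or a whole latent trajectory, and $\beta=0$ requires only bounded densities.

The last part of (C4) says that spline bias does not dominate the noise in $Q$. For the QIF weight multiplied by $\lambda_{\min}(V)$, the noise contributes at most $vJ$ and the approximation error at most $O(NK^{-2r}+K)$. The bound on $EQ(\gamma_0)$ is therefore automatic, up to its constant, if $K\ge N^{1/(2r+1)}$ or if $\alpha$ is a spline.

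Condition (C5) is a quantitative identification condition. For weight (3), $\eta$ reflects how much the regressors vary within subjects. The proof of Theorem 1 gives a random intercept example in which $\eta$ is proportional to their relative within-subject change.

Let $\mathcal P_n$ be the class of designs, weights and response distributions satisfying (1) and (C1)–(C5). An estimator receives the design, $W$ and the responses. All $O_p$ statements are uniform over $\mathcal P_n$, and $L_0$ is a constant depending only on $p,r,s,\tau$.

**Theorem 1** *Assume (4) and (C1)–(C5).*

(i) *$\|\hat\alpha-\alpha\|_2^2=O_p\{K/(N\eta^2)\}$.*

(ii) *If $L\ge L_0$, there are $\eta_0,c>0$ such that, for $\eta\le\eta_0$ and large $n$, every estimator $\check\alpha$ satisfies*
$$\sup_{\mathcal P_n}P(\|\check\alpha-\alpha\|_2^2\ge cK^{-2r})\ge3/4.$$

*In that case, for the smallest $K$ in (4), the minimax rate is $(nm\eta^2)^{-2r/(2r+1)}$ and $\hat\alpha$ attains it.*

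**Remark 1** For mean regression, replace $\psi(\gamma)$ by $y-U\gamma$ and $\pi(\gamma)$ by $U\gamma$. The proof of part (i) still applies, and the estimator solves a convex quadratic program. The same rate is then available in polynomial time for every $\eta$.

### 2.3 A feasible estimator

The estimator $\tilde\alpha$ is computed in three steps.

1. Draw independent Bernoulli$(1/2)$ variables $\zeta_{ij}$. On each of $K_1$ equal intervals, fit polynomial coefficient functions of degree less than $s$ by ordinary quantile regression, using the observations with $\zeta_{ij}=1$. Call the fitted values $\bar y_{ij}$.
2. With $h_n=C_1\bar\delta_n$ for a sufficiently large constant $C_1$, set
$$\hat\Gamma=\operatorname{diag}\{(1-\zeta_{ij})I(|y_{ij}-\bar y_{ij}|\le h_n)/h_n\},\qquad\mathcal C=\{\gamma\in\Theta:\max_{ij}|U_{ij}^T\gamma-\bar y_{ij}|\le h_n\}.$$
3. Starting anywhere in $\mathcal C$, perform $\lceil\log N\rceil$ updates
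$$\gamma^{\nu+1}\in\operatorname*{argmin}_{\gamma\in\mathcal C}\big\|W^{1/2}\{\psi(\gamma^\nu)-\hat\Gamma U(\gamma-\gamma^\nu)\}\big\|^2.\tag{5}$$
Return the spline given by the last iterate, or zero if $\mathcal C$ is empty.

These steps use only linear and convex quadratic programs of polynomial size. Step 2 uses the density estimate of Powell (1991), and Step 3 is a constrained form of the iteration of Zhu (2018). The constraint keeps every fitted value in a range where the moments are nearly linear.

**Theorem 2** *Assume (4) and (C1)–(C5).*

(i) *The working independence estimator of Step 1, with $K_0$ intervals in place of $K_1$, has squared $L_2$ error $O_p(\delta_n^2)$.*

(ii) *If $\beta>0$, there is a constant $C_2$ such that $\eta\ge C_2\bar\delta_n^{\,\beta}$ implies $\|\tilde\alpha-\alpha\|_2^2=O_p\{K/(N\eta^2)\}$.*

## 3 Computational lower bound

A polynomial-time estimator is a possibly randomized algorithm that reads polynomially many digits of its input and, in polynomial time, outputs the breakpoints and coefficients of a piecewise polynomial. As in Zhang et al. (2014), our hardness assumption is $\mathrm{NP}\not\subseteq\mathrm{P/poly}$: satisfiability has no circuits of polynomial size. Its failure would collapse the polynomial hierarchy (Karp and Lipton 1980).

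The lower bound already holds on a favorable subclass. Let $\mathcal G_n\subset\mathcal P_n$ consist of the models with weight (3) in which the errors have the exchangeable Gaussian copula with correlation $1/2$, and every error has density $\phi\{\Phi^{-1}(\tau)\}/\sqrt2$ at zero. Here $\phi$ and $\Phi$ are the standard normal density and distribution function. On $\mathcal G_n$, the working correlation structure is correct, and every nuisance quantity in the estimating equation of Jung (1996) is known.

**Theorem 3** *Assume (4), $p\ge2$ and $L\ge L_0$. Let $\kappa>0$, and suppose that $\eta\le n^{-\kappa}\delta_n^\beta$ for all large $n$. If a polynomial-time estimator $\check\alpha$ satisfies*

$$\sup_{\mathcal G_n}P(\|\check\alpha-\alpha\|_2>n^{-\kappa}\delta_n)\le1/2$$

*for all large $n$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

A stronger assumption reduces the slack to a power of $\log n$.

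**Theorem 4** *Assume (4), $p\ge2$ and $L\ge L_0$. Suppose that, for some $c_0>0$, satisfiability of formulas of length $q$ has no circuits of size $O(2^{q^{c_0}})$. Then there is $C_3>0$ with the following property. If $\eta\le(\log n)^{-C_3}\delta_n^\beta$ for all large $n$, no polynomial-time estimator satisfies*
$$\sup_{\mathcal G_n}P\{\|\check\alpha-\alpha\|_2>(\log n)^{-C_3}\delta_n\}\le1/2$$
*for all large $n$.*

Define the best exponent of a class of estimators as the supremum of the numbers $e$ for which one of them has squared $L_2$ error $O_p(n^{-e})$. Theorems 1–3 immediately give the following.

**Corollary 1** *Let $p\ge2$, $L\ge L_0$, $m\asymp n^a$ and $\eta\asymp n^{-b}$, where $0<b<a/2<b+r$. Take the smallest $K$ in (4). The best exponent over $\mathcal P_n$ among all estimators is $(1+a-2b)2r/(2r+1)$. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the best exponent among polynomial-time estimators is given by (2).*

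**Remark 2** Take $r=2$, $\beta=1$ and $m\asymp n$. As $b$ increases through $2/5$, the minimax exponent passes continuously through $24/25$. The polynomial-time exponent drops from $24/25$ to $4/5$.

**Remark 3** Theorem 3 covers induced smoothing with any bandwidth, any efficiently computed data-driven weights, and polynomially many Newton steps. It does not conflict with Zhao et al. (2018), since a gap in Corollary 1 requires $a>2\beta r/(2r+1)$. If the densities are only assumed bounded, a gap occurs for arbitrarily small $a>0$.

## 4 Concluding remarks

Working independence locates the quantile curves to accuracy about $\delta_n$. Over that distance, the error densities can change by about $\delta_n^\beta$. When the identification strength is larger than this change, linearization recovers the QIF rate. When it is polynomially smaller, the remaining nonlinearity can encode satisfiability.

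The lower bound is a worst-case statement over designs. It uses subjects measured in two bursts of replicates, and it does not assert hardness for typical random designs. The upper bounds treat nonrandom weights and do not cover the continuously updated covariance matrix. Also, $\eta$ describes only the least informative direction, so our results do not capture gains confined to some coefficients, as happens with an intercept or baseline covariates. A direction-by-direction theory, and the behavior within logarithmic factors of the threshold, remain open.

## Appendix: Proofs

The constants $c,C>0$ depend only on the fixed parameters, and $n$ is large. Write $H=W^{1/2}$ and $D(\gamma)=\pi(\gamma)-\pi(\gamma_0)$.

### A.1 Upper bounds

**Lemma 1** *$\Xi:=\sup_\gamma\|H\psi(\gamma)+HD(\gamma)\|=O_p(\sqrt K)$.*

*Proof* Condition on $A=(A_1,\dots,A_n)$. For a unit vector $u$ in the range of $H$, put $a=Hu$, so that $\|a\|\le1$, and let

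$$S_u=\sup_\gamma\Big|\sum_{ij}a_{ij}\{I(y_{ij}<U_{ij}^T\gamma)-\pi_{ij}(\gamma)\}\Big|.$$

The indicators form a class of VC dimension at most $J+1$. Their $x$-covering number in $L_2$ of the measure with masses $a_{ij}^2$ is thus at most $(2/x)^{CJ}$. Symmetrization and Dudley's inequality give $ES_u\le C\sqrt K$ (Vershynin 2018, Theorems 8.3.18 and 8.1.3). The bounded differences inequality gives $P(S_u>ES_u+x)\le e^{-2x^2}$.

A union bound over a $1/2$-net of at most $5^{LK}$ vectors $u$ yields

$$\sup_\gamma\|H\{\psi(\gamma)-\tau\mathbf 1+\pi(\gamma)\}\|=O_p(\sqrt K).$$

The quantity $\Xi$ is at most twice this supremum plus $Q(\gamma_0)^{1/2}$, which is $O_p(\sqrt K)$ by (C4). ∎

**Proof of Theorem 1(i)** On the event in (C5),

$$\eta\|U(\hat\gamma-\gamma_0)\|\le\|HD(\hat\gamma)\|\le Q(\hat\gamma)^{1/2}+\Xi\le Q(\gamma_0)^{1/2}+\Xi\le2\Xi.$$

By (C2) and (C4), every $\gamma$ satisfies

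$$\|\alpha_\gamma-\alpha\|_2^2\le C\|U(\gamma-\gamma_0)\|^2/N+CK^{-2r}.\tag{6}$$

Finally, $K^{-2r}\le K/(N\eta^2)$ by (4). ∎

**Lemma 2** *With probability tending to one, the fit in Step 1 has uniform error at most $C\bar\delta_n$. With $K_0$ intervals, its squared $L_2$ error is $O_p(\delta_n^2)$.*

*Proof* Fix one fitting interval, of length $h\in\{1/K_0,1/K_1\}$, and rescale it to $[0,1]$. Let $V_{ij}$ be the product of $X_{ij}$ with the monomial basis, and let $\theta_0$ contain the Taylor coefficients of $\alpha$. Then $d_{ij}=V_{ij}^T\theta_0-X_{ij}^T\alpha(t_{ij})$ is $O(h^r)$. By (C2), the interval contains at most $LNh$ observations, and $\sum(V_{ij}^T\theta)^2\ge cNh\|\theta\|^2$.

Let $\Lambda(\theta)$ be the check loss at $\theta_0+\theta$ minus that at $\theta_0$. For $\|\theta\|\le c$, (C3) gives

$$E\Lambda(\theta)=\frac12\sum\int_{d_{ij}}^{d_{ij}+V_{ij}^T\theta}\{P(\epsilon_{ij}<y)-\tau\}\,dy\ge cNh\|\theta\|^2-CNh^{1+r}\|\theta\|.$$

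If subject $i$ has $m_i'$ observations in the interval, its contribution is $Cm_i'$-Lipschitz in $\theta$, and $\sum_i m_i'^2\le Lm^2nh$. Hoeffding's inequality and the tail form of Dudley's inequality (Vershynin 2018, Theorem 8.1.6) show that, with probability at least $1-2e^{-z^2}$,

$$\sup_{\|\theta\|\le x}|\Lambda(\theta)-E\Lambda(\theta)|\le Cxm\sqrt{nh}\,(1+z).$$

Take $0\le z\le\sqrt{2\log n}$ and $x=C'\{h^r+(1+z)/\sqrt{nh}\}$ with $C'$ large. On the same event, $\Lambda>0$ on the sphere of radius $x$. By convexity, all minimizers lie inside it.

For $K_1$, take the largest $z$ and a union bound over intervals. For $K_0$, the bound at the largest $z$ holds on all intervals with probability tending to one. Integrating the tail bound shows that the squared error on this event has expectation $O(\delta_n^2)$. ∎

**Proof of Theorem 2** Part (i) is in Lemma 2. For part (ii), Lemma 2 and $K^{-r}\le\delta_n$ show that $\gamma_0\in\mathcal C$ with probability tending to one, provided $C_1$ is large. We work on this event and the event in (C5).

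Let $\Gamma^\circ$ be diagonal, with entry $f_{ij}^\circ$ equal to the conditional density of $y_{ij}$ at $U_{ij}^T\gamma_0$. For $\gamma\in\mathcal C$, we have $|U_{ij}^T(\gamma-\gamma_0)|\le2h_n$. Hence

$$\|D(\gamma)-\Gamma^\circ U(\gamma-\gamma_0)\|\le L(2h_n)^\beta\|U(\gamma-\gamma_0)\|.$$

Condition on $A$, $\zeta$ and the responses used in Step 1. The conditional mean of $\hat\Gamma_{ij}$ is within $2L(2h_n)^\beta$ of $2(1-\zeta_{ij})f_{ij}^\circ$. Apart from this bias, $\hat\Gamma-\Gamma^\circ$ is a sum of two diagonal matrices. The first is the conditionally centered $\hat\Gamma$. The second has entries $(1-2\zeta_{ij})f_{ij}^\circ$, and for it we condition on $A$ only. In each case the entries $\chi_{ij}$ are independent and centered, with $|\chi_{ij}|\le C/h_n$ and $E\chi_{ij}^2\le C/h_n$.

Put $O=U(U^TU)^{-1/2}$. By (C2) and equivalence of norms on polynomials, $(U_{ij}^T\gamma)^2\le CK\|U\gamma\|^2/N$. The rows of $O$ therefore have squared norm at most $CK/N$. By (C4), so do the columns of $H$. Thus $H\operatorname{diag}(\chi)O$ is a sum of independent centered matrices, whose individual norms and total variance parameter are at most $\sigma^2=CK/(Nh_n)$. The matrix Bernstein inequality (Tropp 2012, Theorem 1.6) gives

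$$P\{\|H\operatorname{diag}(\chi)O\|>\eta/32\}\le(N+J)\exp(-c\eta^2/\sigma^2).$$

This tends to zero, because $\eta^2/\sigma^2\ge c/\delta_n$ by (4). Choose $C_2$ so that $3L(2h_n)^\beta\le\eta/16$. With probability tending to one,

$$\|HD(\gamma)-H\hat\Gamma U(\gamma-\gamma_0)\|\le\tfrac18\eta\|U(\gamma-\gamma_0)\|\quad\text{for all }\gamma\in\mathcal C.\tag{7}$$

Let $d_\nu=\|U(\gamma^\nu-\gamma_0)\|$. By Lemma 1 and (7), the vector inside the norm in (5) is $R_\nu-H\hat\Gamma U(\gamma-\gamma_0)$, where $\|R_\nu\|\le\Xi+\eta d_\nu/8$. Compare its minimizer with $\gamma_0$, and use (C5) and (7). This gives

$$\tfrac78\eta\,d_{\nu+1}\le\|H\hat\Gamma U(\gamma^{\nu+1}-\gamma_0)\|\le2\Xi+\tfrac14\eta\,d_\nu.$$

The contraction factor is $2/7$, and $d_0\le2L\sqrt N$. The last iterate therefore has $d_\nu\le4\Xi/\eta+o(1)$. Apply (6). ∎

### A.2 Designs with two bursts

Divide the subjects into types. A type $T=(x,t;x',t';G)$ has $n_T$ subjects. Each has $m/2$ observations at covariate and time $(x,t)$, and $m/2$ at $(x',t')$. With $\mu_T=x^T\alpha(t)$, the responses in the two bursts are, respectively,

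$$y_{ij}=\mu_T+A_i+\xi_{ij}\qquad\text{and}\qquad y_{ij}=G(\mu_T+A_i+\xi_{ij}).\tag{8}$$

Here $A_i\sim N(0,1)$ and $\xi_{ij}\sim N(-\sqrt2\Phi^{-1}(\tau),1)$ are all independent. We require

$$G(\mu_T)=x'^T\alpha(t'),\quad G'(\mu_T)=1,\quad1\le G'\le3,\quad|G'(y)-G'(y')|\le6|y-y'|^\beta.\tag{9}$$

Define the *contrast* and the *residual* of the type by

$$\Delta_T(\gamma)=x^T\alpha_\gamma(t)-x'^T\alpha_\gamma(t'),\qquad R_T(\gamma)=G\{x^T\alpha_\gamma(t)\}-x'^T\alpha_\gamma(t').$$

**Lemma 3** *Use weight (3), and let $L\ge L_0$. Assume (9), that $\alpha=\alpha_{\gamma_0}$ with $\gamma_0\in\Theta$, and that every $n_T\ge n/(4psK)$. Then (1), (C3), (C4) and the distributional requirements of $\mathcal G_n$ hold.*

*Suppose also that, for each $\gamma\in\Theta$, some $\gamma'\in\mathbb R^J$ satisfies $\Delta_T(\gamma')=R_T(\gamma)$ for all $T$. Then, with probability at least $1-1/n$,*

$$\|HD(\gamma)\|^2\ge cm\sum_Tn_TR_T(\gamma)^2\quad\text{for all }\gamma\in\Theta.\tag{10}$$

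*Proof* Each error is an increasing function of $A_i+\xi_{ij}$, with value zero and derivative one at zero. This and (9) give (1), (C3), the copula and the density at zero.

The rank of $W$ is at most $2J$. Since $\lambda_w\le1$ and $\lambda_b\le m$, we have $EQ(\gamma_0)=\operatorname{tr}(WV)\le2J$. Vectors in the range of $W$ are constant on each cell formed by a type and a burst. Hence $W$ is dominated by the projection onto such vectors, whose diagonal entries are $2/(mn_T)\le8psK/N$. This proves (C4).

For a subject of type $T$, the first-burst entry of $\pi(\gamma)$ minus its second-burst entry is

$$F_i\{x^T\alpha_\gamma(t)\}-F_i[G^{-1}\{x'^T\alpha_\gamma(t')\}],\qquad F_i(y)=\Phi\{y-\mu_T-A_i+\sqrt2\Phi^{-1}(\tau)\}.$$

This difference has the sign of $R_T(\gamma)$. If $|A_i|\le1$, both arguments of $\Phi$ are bounded on $\Theta$, so its magnitude is at least $c|R_T(\gamma)|$. Since $n_T\ge c\log^2n$, Hoeffding's inequality shows that, with probability at least $1-1/n$, at least half the subjects of every type have $|A_i|\le1$.

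Let $u=(I-\Pi)U\gamma'$. Its entries on the two bursts are $\pm R_T(\gamma)/2$. The vector $\pi(\gamma_0)$ is constant within subjects, so $u^TD(\gamma)=u^T\pi(\gamma)\ge c\|u\|^2$. As $u$ is in the range of $P_w$, we obtain $\|HD(\gamma)\|\ge\|P_wD(\gamma)\|\ge c\|u\|$. ∎

Choose $s$ equally spaced interior points in every knot interval, and call them *check points*. Let $e_1,\dots,e_p$ be the standard basis. Both designs below have at least $n/(4psK)$ subjects with first burst $(e_l,t)$, for every $l$ and every check point $t$. The polynomial inequality in (C2) then follows from equivalence of norms.

**Proof of Theorem 1(ii)** Allocate the subjects evenly to the types $(e_l,t;(1-\omega)e_l,t;G)$, where $t$ is a check point, $\omega=\eta/\eta_0\le1$, and $G(y)=y-\omega\mu_T$. Then $\epsilon_{ij}=A_i+\xi_{ij}$, and (C2) holds. For a spline $\alpha$, Lemma 3 applies with $\gamma'=\gamma-\gamma_0$. The right side of (10) is at least $c\omega^2\|U(\gamma-\gamma_0)\|^2$, so (C5) holds if $\eta_0$ is small.

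Take $k=\lfloor K/s\rfloor$ B-splines with disjoint supports and height $aK^{-r}$, where $a$ is a small constant. Let the first component of $\alpha$ be a sum of some of them, and let the others vanish. Condition (C1) holds. The Varshamov–Gilbert lemma (Tsybakov 2009, Lemma 2.9) gives at least $2^{k/8}$ such functions at mutual squared distance at least $ca^2K^{-2r}$.

Each subject has covariance $I+\mathbf 1\mathbf 1^T$. The pairwise Kullback–Leibler divergences are therefore at most

$$Cn(1+m\omega^2)a^2K^{-2r}\le Ca^2N\eta^2K^{-2r}\le Ca^2K.$$

By Fano's inequality, every test among these functions has maximal error probability at least $1-(Ca^2K+\log2)/\log 2^{k/8}$. This exceeds $3/4$ for small $a$, and the claim follows. ∎

### A.3 A system of equations encoding satisfiability

Let $g(u)=0$ for $u\le0$, and let $g(j+u)=j+3u^2-2u^3$ for integers $j\ge0$ and $u\in[0,1]$. Then $|g(u)-u_+|\le1$ and $0\le g'\le3/2$. The derivative is $6$-Lipschitz and vanishes at every integer.

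A *network* has one equation for each of its unknowns $w_j$, which we call nodes. The $j$th equation has one of the forms

$$w_j=w_{j'}+\sigma_jw_{j''}\quad(\text{linear node}),\qquad w_j=f_j(w_{j'})\quad(\text{gate}).$$

Here $j'$ and $j''$ are nodes determined by $j$, $\sigma_j\in\{0,\pm1\}$, and $f_j$ is either $g$ or an integer constant. Unused arguments are set equal to $j$. Let $\operatorname{res}(w)$ be the vector of differences between the two sides. Cyclic arithmetic circuits of this kind are familiar from the complexity of fixed points (Daskalakis et al. 2009).

A *formula of size $q$* has at most $q$ variables and at most $q$ clauses, each with at most three literals. Let $\mathcal U_q$ be the set of these formulas that have exactly one satisfying assignment.

**Lemma 4** *From a formula of size $q$, one can construct in polynomial time a network with $C_0q$ nodes, each occurring in at most $C_0$ equations, where $C_0$ is an absolute constant. It has the following properties.*

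(a) *If every $f_j$ is replaced by zero, the only solution is $w=0$.*

(b) *If the formula is in $\mathcal U_q$, there is an integer solution $w^*$, with $\|w^*\|_\infty\le Cq^2$, from which the satisfying assignment can be read. Moreover, $\|w-w^*\|\le Cq^6\|\operatorname{res}(w)\|$ for every real $w$.*

*Proof* Put $M=20000q^2$. Introduce a real $x_j$ for each variable, and a common scale $z$. Give a positive literal the value $\lambda=x_j$ and a negative literal the value $\lambda=z-x_j$. Define $\Psi(x,z)$ by

$$\Psi_{x_j}=g\{z-g(2z-3x_j)\},\qquad\Psi_z=M+\sum_{\text{clauses}}g\Big\{2z-\sum_{\lambda\text{ in the clause}}g(12\lambda-8z)\Big\}.$$

Let $a^*$ be the unique satisfying assignment, and write $u=(x,z)$ and $u^*=(Ma^*,M)$. We first prove that

$$\|u-u^*\|_\infty\le190q^2\|u-\Psi(u)\|_\infty.\tag{11}$$

Let $\Psi^+$ be the map obtained by replacing $g$ with the positive part, and put $\varrho=\|u-\Psi^+(u)\|_\infty$. If $z\le0$, then $|x_j|\le\varrho$ and $M+|z|\le\varrho$, so $\|u-u^*\|_\infty\le2\varrho$.

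If $z>0$, then $x_j-\Psi^+_{x_j}$ equals $x_j$, $z-2x_j$ and $x_j-z$ on the three intervals separated by $z/3$ and $2z/3$. Thus some $x'$ with entries in $\{0,z/2,z\}$ has $\|x-x'\|_\infty\le\varrho$. It follows that $|\Psi_z^+(x',z)-z|\le37q\varrho$. At $(x',z)$, a clause contributes zero if one of its literals equals $z$, and $2z$ otherwise. There are two cases.

- If all clauses contribute zero, every Boolean completion of the integer entries of $x'/z$ satisfies the formula. Uniqueness forces $x'=za^*$, and $|z-M|\le37q\varrho$.
- Otherwise $\Psi_z^+(x',z)\ge M+2z$, so $M+z\le37q\varrho$.

In all cases $\|u-u^*\|_\infty\le38q\varrho$.

Now put $\varrho'=\|u-\Psi(u)\|_\infty$. Since $\|\Psi-\Psi^+\|_\infty\le4q$, we have $\|u-u^*\|_\infty\le38q(\varrho'+4q)$. This proves (11) when $\varrho'\ge1$.

When $\varrho'<1$, it gives $\|u-u^*\|_\infty\le M/100$. Every clause then has a literal $\lambda\ge0.98M$, so the argument of its outer $g$ is at most $10z-12\lambda+1<0$. Hence $\Psi_z=M$ and $|z-M|\le\varrho'$. If $a_j^*=1$, then $2z-3x_j<0$ and $\Psi_{x_j}=g(z)$. If $a_j^*=0$, the outer argument is at most $3x_j-z+1<0$ and $\Psi_{x_j}=0$. Therefore $\|u-u^*\|_\infty\le5\varrho'/2$, which completes (11). The same calculation shows that $\Psi(u^*)=u^*$.

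To obtain a network, distribute each coordinate of $u$ along a chain of copies, one for each use. Compute each $\Psi_{x_j}$ and each clause term with $O(1)$ nodes, and add the clause terms to $M$ one at a time. Identify the output nodes with the coordinates of $u$, and pad with zero gates.

Each $x_j$ is a gate, and $z$ is a sum of gates. The other nodes are computed from $u$ and the gates without cycles. This proves (a).

Evaluation at $u^*$ gives an integer solution $w^*$ bounded by $CM$. Suppose that $w$ has largest residual $\varrho$, and let $u$ be its $(x,z)$ part. Errors accumulate to at most $Cq\varrho$ along a chain, and to at most $Cq^2\varrho$ in the final sum. Thus $\|u-\Psi(u)\|_\infty\le Cq^2\varrho$, and (11) gives $\|u-u^*\|_\infty\le Cq^4\varrho$. The exact node values are $Cq$-Lipschitz in $u$, so $\|w-w^*\|_\infty\le Cq^5\varrho$. This implies (b). ∎

### A.4 Embedding the networks in model (1)

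Let $q$ be large, with $q\le n^{1/(4r+2)}$. Put $k=\lfloor K_0/s\rfloor\asymp n\delta_n^2$. Divide $[0,1]$ into $k$ blocks, each consisting of $s$ intervals of length $1/K_0$, and add any remainder to the last block. Let $\varphi_j$ be the order-$s$ B-spline on the $s$ intervals of block $j$, scaled to equal one at its center $c_j$. It belongs to our spline space because $K_0$ divides $K$.

Let $B=\lfloor k/(C_0q)\rfloor$, and take any $B$ formulas in $\mathcal U_q$. Assign the nodes of their networks to distinct blocks, and assign zero gates to the remaining blocks. Choose powers of two

$$\ell\in(\delta_nq^{-3}/2,\ \delta_nq^{-3}],\qquad\omega\in(\ell^\beta/2,\ \ell^\beta],$$

and set

$$\alpha=\ell\sum_{j=1}^kv_j^*\varphi_j,\qquad v_j^*=w_{j'}^*e_1+w_j^*e_2.$$

Allocate half the subjects evenly to the $psK$ *shape types*

$$(e_l,t;\ \varphi_j(t)e_l,c_j;\ \mathrm{id}),\qquad l\le p,\quad t\text{ a check point in block }j.$$

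Allocate the rest evenly to $pk$ *node types*, of which node $j$ has the following $p$.

| Role | First burst | Second burst | $G(y)$ |
|---|---|---|---|
| Copy of the argument | $(e_1,c_j)$ | $(e_2,c_{j'})$ | $y$ |
| Equation, if $j$ is linear | $(e_2-e_1,c_j)$ | $(\sigma_je_2,c_{j''})$ | $y$ |
| Equation, if $j$ is a gate | $(e_1,c_j)$ | $(e_1+\omega e_2,c_j)$ | $y+\omega\ell f_j(y/\ell)$ |
| Each $l\ge3$ | $(e_l,c_j)$ | $(0,c_j)$ | $y$ |

The design, weight (3) and the functions $G$ can be computed from the formulas in polynomial time, without their solutions.

**Lemma 5** *If $q$ is large and $\eta\le q^{-10}\delta_n^\beta$, this model belongs to $\mathcal G_n$.*

*Proof* We have $\ell\|v_j^*\|\le C\delta_n/q$ and $K_0^r\le1/\delta_n$. The Hölder norm of $\alpha$ is thus at most $C/q$, which gives (C1) and $\gamma_0\in\Theta$. Each node occurs in boundedly many equations, so each block contains at most $CN/k$ observations. This gives (C2), with constants depending only on $p$ and $s$.

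The first identity in (9) follows from the form of $\alpha$ and the network equations. The second holds because the gate inputs are integers. The remaining bounds follow from the properties of $g$ and from $\omega\le\ell^\beta\le1$.

We next check the contrast hypothesis of Lemma 3. The $pk$ node contrasts are linear functions of the $pk$ coordinates of the values $\alpha_\gamma(c_j)$. By Lemma 4(a), this linear map is injective, and hence onto. Adding vector multiples of the $\varphi_j$ changes those values arbitrarily and leaves the shape contrasts unchanged. For shape types, contrasts equal residuals. We can therefore modify $\gamma$ to obtain the required $\gamma'$, and (10) holds.

For $\gamma\in\Theta$, put $v_j=\alpha_\gamma(c_j)/\ell$. For a check point $t$ in block $j$, put $S(t)=\alpha_\gamma(t)-\varphi_j(t)\alpha_\gamma(c_j)$. Let $E$ be the sum over nodes of the squares of the applicable quantities

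$$v_{j1}-v_{j'2},\qquad v_{j2}-v_{j1}-\sigma_jv_{j''2},\qquad f_j(v_{j1})-v_{j2},\qquad v_{jl}\ (l\ge3).$$

The node residuals are these quantities multiplied by $\ell$, or by $\omega\ell$ for gate equations. Thus (10) gives

$$\|HD(\gamma)\|^2\ge cN\Big\{K^{-1}\sum_t\|S(t)\|^2+\omega^2\ell^2E/k\Big\}.$$

Lemma 4(b), applied to each network with $w_j=v_{j2}$, gives $\sum_j\|v_j-v_j^*\|^2\le Cq^{12}E$. At a check point, $\alpha_\gamma(t)-\alpha(t)=S(t)+\ell\varphi_j(t)(v_j-v_j^*)$. At $c_j$, the difference is $\ell(v_j-v_j^*)$. Counting observations, we obtain

$$\|U(\gamma-\gamma_0)\|^2\le CN\Big\{K^{-1}\sum_t\|S(t)\|^2+q^{12}\ell^2E/k\Big\}.$$

Hence (C5) holds with strength $c\omega q^{-6}\ge c'q^{-9}\delta_n^\beta$, which exceeds $\eta$ for large $q$. ∎

### A.5 From an estimator to a circuit

**Lemma 6** *Let $q$ be large, $q\le n^{1/(4r+2)}$ and $\eta\le q^{-10}\delta_n^\beta$. Suppose that a polynomial-time estimator satisfies*
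$$\sup_{\mathcal G_n}P(\|\check\alpha-\alpha\|_2>q^{-10}\delta_n)\le1/2.$$
*Then a circuit of size $n^{O(1)}$ finds the satisfying assignment of every formula in $\mathcal U_q$.*

*Proof* *Decoding.* Apply the estimator to the model of Sect. A.4, and compute $\check v_j=\int\check\alpha\varphi_j/(\ell\int\varphi_j^2)$. By Bessel's inequality, with probability at least $1/2$,

$$\sum_j\|\check v_j-v_j^*\|^2\le Ck\ell^{-2}q^{-20}\delta_n^2\le CBq^{-13}\le B/8.$$

Rounding to integers then solves at least half of the $B$ networks. If the index $b$ is uniform on $\{1,\dots,B\}$, the $b$th formula is therefore solved with probability at least $1/4$.

*Simulation without one solution.* The solution of the $b$th formula enters (8) only through the means of the independent Gaussian variables $\mu_T+A_i$, for subjects assigned to that network. There are at most $Cnq/k\le Cq/\delta_n^2$ such subjects, and each mean is at most $C\delta_n/q$ in magnitude. The vector of these means has squared norm at most $C/q$. Replacing it by zero changes the law of the data by at most $Cq^{-1/2}\le1/16$ in total variation.

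The responses have bounded densities. The digits read by the estimator can thus be sampled from $n^{O(1)}$ random bits, with a further total variation error of at most $1/16$. We obtain a procedure that uses the solutions of the other $B-1$ formulas only, and solves the $b$th formula with probability at least $1/8$.

*Covering.* The last step is a greedy argument of the kind used by Fortnow and Santhanam (2011). Let $\mathcal F$ be any nonempty subset of $\mathcal U_q$, and draw the $B$ formulas independently and uniformly from $\mathcal F$. The $b$th formula is independent of $b$, the other formulas and the random bits. By averaging, we can fix all of these so that the procedure solves at least one eighth of $\mathcal F$. Storing them, together with the other solutions and the numerical constants, gives a deterministic circuit of size $n^{O(1)}$.

Start with $\mathcal F=\mathcal U_q$, remove the solved formulas, and repeat. Since $|\mathcal U_q|\le e^{Cq\log q}$, at most $Cq\log q$ circuits are needed. Run them all, and output an assignment that satisfies the input. ∎

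**Proof of Theorems 3 and 4** Valiant and Vazirani (1986) give a randomized polynomial-time map that preserves unsatisfiability and, with inverse polynomial probability, sends a satisfiable formula to one with a unique solution. The standard conversion to three-literal clauses preserves the number of solutions. A formula of length $q'$ is thereby mapped to one of size $q\le q'^{\,C_4}$, for an absolute constant $C_4$.

Repeat this map, check the returned assignments, and fix the random bits as in Adleman (1978). A circuit of size $S$ that solves $\mathcal U_q$ then yields a circuit of size $(S+q)^{O(1)}$ that decides satisfiability at length $q'$.

For Theorem 3, take $n=\lceil q^{\max\{10/\kappa,\,4r+2\}}\rceil$. Then $n^{-\kappa}\le q^{-10}$, so Lemma 6 applies for all large $q$ and gives circuits of polynomial size.

For Theorem 4, put $c_1=c_0/(2C_4)$, $C_3=10/c_1$ and $n=\lceil\exp(q^{c_1})\rceil$. Then $(\log n)^{-C_3}\le q^{-10}$. If the estimator existed, Lemma 6 would give satisfiability circuits of size $\exp\{O(q'^{\,c_0/2})\}$, contrary to the assumption. ∎
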